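# Symmetry Is the Only Redundancy of Binarized Neural Networks up to Exponential Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedforward network with discrete weights can be compressed by discarding the labels of its hidden nodes. Inference, however, needs only the function computed, so further savings might be possible. We show that there are none for random binarized networks, even at exponential depth. Consider a network of odd width $N$ with $L\le e^{cN}$ uniformly random $\pm1$ weight matrices, sign activations, and Boolean inputs. With probability exponentially close to one, its truth table determines every weight up to permutations and negations of hidden nodes. The entropy of the function, and the logarithm of the number of computable functions, both equal $LN^2-(L-1)\log_2(2^NN!)$ up to an exponentially small additive error. The range of depths is optimal apart from the constant $c$. The proof recovers each hidden layer from the pairs of inputs that receive the same output.

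## I. Introduction

Basu and Varshney [1] observed that the order of the nodes in a hidden layer need not be stored. Building on the structural entropy of graphs [2], they obtained entropy bounds and codes for networks with independent discrete weights, saving about $\log_2N!$ bits per hidden layer. These bounds apply to codes that preserve the unlabeled graph. We ask whether they also apply to codes that preserve only the input-output function, and if so, up to what depth.

Depth matters most when activations are discrete too, as in binarized networks [3]. Each layer then merges some of its inputs. A deep layer is evaluated only on the patterns that survive all earlier layers, and is observed only through all later ones. Many of its weights might therefore leave no trace in the function.

Identifiability up to symmetry is known for many sigmoidal networks [4], [5] and ReLU networks [6]. Those proofs use analytic continuation or the geometry of linear regions, and neither is available for a finite truth table. Arora *et al.* [7] recover random threshold networks in a sparse generative model. Baldi and Vershynin [8] find the logarithm of the number of functions of real-weight threshold networks within a constant factor. Harel *et al.* [9] give the upper bound $2^{w+O(\sqrt w\log w)}$ for binary threshold networks with $w$ edges. Elser and Lal [10] use permutations and negations to estimate the number of functions of layered majority circuits, and Mozeika *et al.* [11] study the entropy of the function at infinite width. For random reversible circuits, complexity grows linearly for exponentially long, up to a factor polynomial in the width [12]. To our knowledge, no exact asymptotic count or identifiability theorem was known for dense threshold networks whose depth is even linear in the width.

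Our first contribution is to prove that a random binarized network of depth $L\le e^{cN}$ is determined by its function up to symmetry, and that no shallower binarized network of the same width computes that function. The second is the resulting limit of function-preserving compression,
$$R_L=LN^2-(L-1)\log_2(2^NN!),$$
which is exact up to $e^{-cN}$ bits for the whole network. Thus the saving found in [1], together with one sign bit per hidden node, is all that can be saved. Finally, we show that both conclusions fail by depth $2^{0.78N}$.

Several tools come from earlier work. The Markov evolution of overlaps, and the rare merging of trajectories, have been studied in statistical physics [13], [14]. We strengthen a second-moment bound by concentration, following Frieze [15], and obtain the concentration by removing one constraint at a time, as in work on the Ising perceptron [16], [17]. We also use an anti-concentration theorem of Rao and Yehudayoff [18].

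### A. Overview

Sec. II defines the model. Sec. III shows that even an exponentially deep layer receives a rich supply of input pairs differing in only four coordinates. Sec. IV recovers a layer by testing which of these pairs eventually merge. Sec. V combines the two steps and proves the main result, Thm. 9. Sec. VI concludes, and the Appendix proves two technical lemmas.

## II. Binarized Neural Network Structure

Let $N$ be odd and sufficiently large, and let $Q=\{\pm1\}^N$. A matrix $W\in\{\pm1\}^{N\times N}$ defines the layer $T_W(x)=\operatorname{sgn}(Wx)$ on $Q$. No ties occur.

**Definition 1.** A *network of depth* $L$ is a sequence $(W_1,\dots,W_L)$ of such matrices. Write $h_k=T_{W_k}\circ\dots\circ T_{W_1}$ and $I_k=h_k(Q)$, with $I_0=Q$. The network computes $f=h_L$. In a *random* network, all weights are independent and uniform.

**Definition 2.** The networks $(W_k)$ and $(P_kW_kP_{k-1}^{-1})$ are *equivalent* if the $P_k$ are signed permutation matrices and $P_0=P_L=\mathrm{Id}$.

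Equivalent networks compute the same function. Starting from $P_0=\mathrm{Id}$, put $\widetilde W_k=W_kP_{k-1}^{-1}$. Choose $P_k$, as a function of $\widetilde W_k$, so that the rows of $V_k=P_k\widetilde W_k$ begin with $+1$ and are sorted lexicographically. The *normal form* $(V_1,\dots,V_{L-1},\widetilde W_L)$ is equivalent to the original network. Hence the number of equivalence classes is at most
$$\binom{2^{N-1}+N-1}{N}^{L-1}2^{N^2}\le 2^{R_L}\,(1+N2^{1-N})^{NL}.\tag{1}$$

The *overlap* of $x,y\in Q$ is $\rho(x,y)=x\cdot y/N$. Distance means Hamming distance. A row $w\in Q$ *cuts* $(x,y)$ if $\operatorname{sgn}(w\cdot x)\ne\operatorname{sgn}(w\cdot y)$.

**Definition 3.** A *probe* is a vector $\Delta\in\{0,\pm1\}^N$ with exactly four nonzero entries. A *$\Delta$-pair* is a pair $(z,z-2\Delta)$, where $z\in Q$ agrees with $\Delta$ on the support of $\Delta$.

A row $w$ cuts this pair exactly when
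$$|w\cdot(z-\Delta)|<|w\cdot\Delta|.\tag{2}$$
In particular, a row orthogonal to $\Delta$ cuts no $\Delta$-pair.

**Definition 4.** Let $b=10^{-5}$ and $0<\varepsilon\le1/2$. A probability measure on pairs is *$\varepsilon$-spread* if the first points $z,z'$ of two independent samples satisfy
$$\Pr[|\rho(z,z')|>\eta]\le e^{-b\eta^2N}\qquad\text{for }\eta\in\{\varepsilon,1/2\}.$$
A vector $v\in Q$ is *$\varepsilon$-visible* in $I\subseteq Q$ if, for every probe with $v\cdot\Delta\ne0$, some $\varepsilon$-spread measure is supported on the $\Delta$-pairs in $I^2$ that $v$ cuts.

The letters $c,c',C$ denote positive constants that may change between occurrences. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cN}$, where $c$ depends only on fixed parameters such as $\varepsilon$.

Let $r(\rho)=\frac2\pi\arcsin\rho$ be the correlation of the signs of two standard Gaussians with correlation $\rho$. Take at most four points of $Q$ and a uniform row $w$. By the central limit theorem, the joint law of the signs $\operatorname{sgn}(w\cdot x)$ approaches that of a Gaussian vector whose correlations are the overlaps. The Gaussian sign law is continuous in the correlation matrix, and compactness makes the approximation uniform.

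For fixed $0<\eta\le1/2$ we have $r(\eta)\le2\eta/3$. Hoeffding's inequality therefore gives, for a random layer $T$,
$$|\rho(x,y)|\le\eta\quad\Longrightarrow\quad\Pr[|\rho(Tx,Ty)|>\eta]\le2e^{-\eta^2N/32}.\tag{3}$$

## III. Nearby Pairs in Deep Layers

Random layers drive nearby points apart, so nearby pairs must be created afresh. A nearly orthogonal pair becomes a $\Delta$-pair in one layer with probability about $2^{-N}$. We show that enough weakly dependent pairs survive for this to happen.

In this section $\delta>0$ is a parameter, and a pair is *nearly orthogonal* if $|\rho|\le\delta$. The notation $o(1)$ denotes a quantity that becomes uniformly small when $\delta$ is taken small and then $N$ large. We write $o(N)=N\cdot o(1)$.

### A. Overlap Bound

For $|\rho|\le1$ define
$$J(\rho)=\tfrac{1+\rho}2\ln(1+\rho)+\tfrac{1-\rho}2\ln(1-\rho)=\sum_{n\ge1}\frac{\rho^{2n}}{2n(2n-1)},$$
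and set $J=\ln2$ elsewhere. Put
$$\Psi(a_1,a_2)=\tfrac12\,[J(a_1+a_2)+J(a_1-a_2)].$$
For a $2\times2$ matrix $\Gamma$, let $\|\Gamma\|$ be its largest absolute entry. Let $\Lambda(\Gamma)$ be half the sum of $\Psi$ over its two rows and two columns. Fix
$$p=2.45,\qquad\gamma=1-1/p,\qquad\gamma_0=\log_2(3/2).$$
The argument depends on the gap $\gamma-\gamma_0>1/150$.

**Lemma 1.**

(a) *Let $u,u'$ be independent uniform signs and $|a_1|+|a_2|\le1$. Then*
$$\Theta(a_1,a_2):=\tfrac1p\ln E\,|1+r(a_1)u+r(a_2)u'|^p\le\gamma\Psi(a_1,a_2),$$
*with strict inequality when $0<\Psi(a_1,a_2)<\ln2$.*

(b) *Let $\xi_1,\xi_2,\xi_1',\xi_2'$ be random signs with $E\xi_1\xi_2=E\xi_1'\xi_2'=0$, and let $\Gamma=(E\xi_i\xi'_j)$. Let $\chi$ be the expected product of the four signs of a centered Gaussian vector with the same second moments. Then*
$$\ln(1+|\chi|)\le\gamma_0\Lambda(\Gamma),\qquad|\chi|\le2\|\Gamma\|^2,\qquad\Lambda(\Gamma)\ge\|\Gamma\|^2/2.$$

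The proof is in the Appendix. For pairs $\alpha=(x,y)$ and $\alpha'=(x',y')$, let $\Gamma$ be the matrix of the four cross overlaps, with rows indexed by $x,y$. Let $\chi$ be the expected product of the four signs produced by a uniform row. Overlaps are second moments of the empirical law of the coordinates, which lies in a compact simplex. Hence Lem. 1(b) holds for nearly orthogonal pairs with additive errors $o(1)$.

**Lemma 2.** *Let $k\le e^{\delta^3N}$. W.o.p., there is a probability measure $\omega$ on nearly orthogonal pairs in $I_k^2$ such that, for all $\eta\in[0,1]$,*
$$E_{\omega\otimes\omega}\big[(1+|\chi|)^N;\ \|\Gamma\|\ge\eta\big]\le e^{-\eta^2N/300+o(N)}.\tag{4}$$

*Proof:* Let $x_t,x'_t,y'_t$ be the images under $h_t$ of three independent uniform inputs. Let $O_t$ be the event that $(x'_j,y'_j)$ is nearly orthogonal for all $j\le t$. By (3), $O_k$ holds w.o.p. for small $\delta$. Write $\Psi_t$ and $\Theta_t$ for the values of $\Psi$ and $\Theta$ at $(\rho(x_t,x_t'),\rho(x_t,y_t'))$. We claim that
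$$E[e^{\gamma N\Psi_k};O_k]\le e^{o(N)}.\tag{5}$$

Condition on the history through time $t$, on $O_t$. In each coordinate at time $t+1$, record the products $(u,u')=(xx',xy')$. These $N$ records are independent, with a common law $P$ satisfying
$$4P(u,u')=1+r(\rho(x_t,x'_t))\,u+r(\rho(x_t,y'_t))\,u'+o(1).$$
Let $\widehat P$ be their empirical law, $U$ the uniform law, and $D$ relative entropy. On $O_{t+1}$ we have $\Psi_{t+1}=D(\widehat P\|U)+o(1)$. There are at most $(N+1)^4$ empirical laws, each of probability at most $e^{-ND(\widehat P\|P)}$. The variational formula for relative entropy gives
$$\gamma D(\widehat P\|U)-D(\widehat P\|P)=E_{\widehat P}\ln(4P)-\tfrac1pD(\widehat P\|U)\le\tfrac1p\ln E_U(4P)^p.$$
Thus the conditional expectation of $e^{\gamma N\Psi_{t+1}}1_{O_{t+1}}$ is at most $e^{N\Theta_t+o(N)}$.

Fix a small $a>0$. By Lem. 1(a) and compactness, for small $\delta$ this bound is at most $e^{aN}$ when $\Psi_t\le a$, and at most $e^{\gamma N\Psi_t}$ when $a\le\Psi_t\le\ln2-a$. Let $\tau$ be the first time that $\Psi_t>\ln2-a$, and put
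$$Y_t=e^{\gamma N\Psi_{t\wedge\tau}}1_{O_{t\wedge\tau}}.$$
Then $EY_{t+1}\le EY_t+e^{aN}$. The same calculation with $P=U$ gives $EY_0\le e^{aN}$. Since $\Psi\le\ln2$, the left side of (5) is at most $e^{aN}EY_k\le(k+1)e^{2aN}$. As $a$ was arbitrary, (5) follows.

Write the bound in (5) as $e^{\zeta N}$, with $\delta\le\zeta=o(1)$. Given the network, call an input pair $(x'_0,y'_0)$ *admissible* if $O_k$ holds and $E_{x_0}e^{\gamma N\Psi_k}\le e^{2\zeta N}$. By Markov's inequality applied twice, w.o.p. at least half of all input pairs are admissible. Let $\omega$ be the image under $h_k$ of the uniform measure on them.

For a fixed admissible second pair, averaging over the two inputs of the first pair gives
$$E_{\alpha\sim\omega}\exp\Big(\gamma N\sum_{\text{rows of }\Gamma}\Psi\Big)\le2e^{4\zeta N}.$$
Exchanging the pairs gives the same bound for columns. Cauchy–Schwarz then yields $E_{\omega\otimes\omega}e^{\gamma N\Lambda}\le e^{o(N)}$. On $\|\Gamma\|\ge\eta$, Lem. 1(b) gives $\ln(1+|\chi|)\le\gamma\Lambda-\eta^2/300+o(1)$. This proves (4). ∎

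### B. Visibility

The next lemma, also proved in the Appendix, shows that one row is unlikely to eliminate almost all pairs. Let $\varepsilon_0=1/128$ and $\kappa=\varepsilon_0^2/2000$.

**Lemma 3.** *There are absolute constants $\theta\in(0,\kappa]$ and $C$ with the following property. Let $\nu$ be a probability measure on pairs with $|\rho(x,y)|\le\varepsilon_0$, such that $(\nu\otimes\nu)(\|\Gamma\|>\varepsilon_0)\le e^{-\kappa N}$. For a uniform row $w$, the mass $X(w)=\nu(w\cdot x>0,\ w\cdot y>0)$ satisfies*
$$E\min(1/X,e^N)^\theta\le C.$$

**Proposition 4.** *For each $\varepsilon\in(0,1/2]$ there is $c>0$ such that, for every $0\le k\le e^{cN}$ and every $v\in Q$, the vector $v$ is $\varepsilon$-visible in $I_k$ with probability at least $1-e^{-cN}$.*

*Proof:* There are $O(N^4)$ probes, so it suffices to treat one probe with $v\cdot\Delta\ne0$. Let $A$ be the set of first points of the $\Delta$-pairs cut by $v$. By (2), its density in $Q$ is at least $c/\sqrt N\ge1/N$. For $k=0$, the uniform measure on these pairs is $\varepsilon$-spread by Hoeffding's inequality.

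For $k\ge1$, condition on the first $k-1$ layers and take $\omega$ on $I_{k-1}^2$ from Lem. 2. Write layer $k$ as $T=(s_1,\dots,s_N)$. Let $\tau_j=-1$ on the support of $\Delta$ and $\tau_j=1$ elsewhere. Put $m=(2^N/|A|)1_A\le N$ and
$$u(\alpha)=m(Tx)\prod_{j=1}^N\big(1+\tau_js_j(x)s_j(y)\big),\qquad Z=E_\omega u.$$
If $u(\alpha)>0$, then $(Tx,Ty)$ is a $\Delta$-pair in $I_k^2$ cut by $v$. We will show that the image under $T$ of the measure $u\omega/Z$ is $\varepsilon$-spread.

*Step 1: Moments.* Negating row $j$ preserves $s_j(x)s_j(y)$. So $Tx$ remains uniform after weighting by the product, and $EZ=e^{o(N)}$. Independence of the rows gives
$$E[u(\alpha)u(\alpha')]\le(1+|\chi|)^Ne^{o(N)}.\tag{6}$$
By (4) with $\eta=0$ and the Paley–Zygmund inequality,
$$\Pr[Z\ge EZ/2]\ge e^{-o(N)}.\tag{7}$$

*Step 2: Concentration.* Define $u_i$ and $Z_i$ by deleting factor $i$ and averaging $m$ over coordinate $i$. They do not depend on row $i$, and $u_i$ also satisfies (6). Put
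$$F=\ln\max(Z,e^{-\kappa N}),\qquad F_i=\ln\max(Z_i,e^{-\kappa N}).$$
Then $|F-F_i|\le N$ and $Z\le4Z_i$.

Given the other rows, each $\alpha$ has a sign $\sigma_\alpha$ such that $s_i(x)=\sigma_\alpha$ makes $m(Tx)$ at least its average over coordinate $i$. Hence $Z\ge2XZ_i$, where $X$ is the mass under $u_i\omega/Z_i$ of the pairs with $s_i(x)=\sigma_\alpha$ and $s_i(y)=\tau_i\sigma_\alpha$.

Let $\mathcal E_i$ be the event
$$E_{\omega\otimes\omega}[u_i(\alpha)u_i(\alpha');\ \|\Gamma\|>\varepsilon_0]>e^{-3\kappa N}.$$
By (4) and (6), the left side has mean at most $e^{-5\kappa N}$, so $\Pr[\mathcal E_i]\le e^{-2\kappa N}$. If $Z_i<e^{-\kappa N}$, then $F_i\le F$. Otherwise, off $\mathcal E_i$, Lem. 3 applies to the pairs $(\sigma_\alpha x,\tau_i\sigma_\alpha y)$. In all cases,
$$E\big[e^{\theta|F-F_i|}\,\big|\,\text{rows other than }i\big]\le C+e^{\kappa N}1_{\mathcal E_i}.$$

Let $\mathcal F_i$ be generated by the first $i$ rows. The Doob martingale of $F$ has increments
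$$d_i=E[F-F_i\mid\mathcal F_i]-E[F-F_i\mid\mathcal F_{i-1}].$$
Jensen's inequality gives $E[e^{\theta|d_i|}\mid\mathcal F_{i-1}]\le(C+1)^2$ whenever $\Pr[\mathcal E_i\mid\mathcal F_{i-1}]\le e^{-\kappa N}$. This condition fails with probability at most $e^{-\kappa N}$. Replace $d_i$ by zero when it fails and apply the martingale Bernstein inequality. For $0<t\le1$ and an absolute $c>0$, we obtain
$$\Pr[|F-EF|\ge tN]\le2e^{-ct^2N}+Ne^{-\kappa N}.\tag{8}$$

Take $t=\min(b\varepsilon^2/6,\kappa/4)$. The exponents in (8) do not depend on $\delta$, so for small $\delta$, (7) forces $EF\ge-2tN$. Applying (8) again gives $Z\ge e^{-3tN}\ge e^{-b\varepsilon^2N/2}$ w.o.p.

*Step 3: Spread.* For $\eta\in\{\varepsilon,1/2\}$, let
$$B_\eta=E_{\omega\otimes\omega}\big[u(\alpha)u(\alpha');\ |\rho(Tx,Tx')|>\eta\big].$$
By (4) and (6), terms with $\|\Gamma\|\ge\eta/10$ contribute at most $e^{-\eta^2N/30000+o(N)}$ to $EB_\eta$.

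For any other term, bound $m$ by $N$ and weight row $j$ by $(1+\tau_js_j(x)s_j(y))(1+\tau_js_j(x')s_j(y'))$. The total weight is at most $e^{\eta^2N/50+o(N)}$, and the rows remain independent after normalization. Under this law,
$$|E\,s_j(x)s_j(x')|\le\frac{4\|\Gamma\|+o(1)}{1-|\chi|-o(1)}\le\frac\eta2.$$
By Hoeffding's inequality, $|\rho(Tx,Tx')|>\eta$ has probability at most $2e^{-\eta^2N/8}$.

Thus $EB_\eta\le e^{-3b\eta^2N}$ for small $\delta$, and $B_\eta\le e^{-2b\eta^2N}$ w.o.p. With Step 2, this gives $B_\eta/Z^2\le e^{-b\eta^2N}$, as required. ∎

## IV. Recovering One Layer

Put $q=\sqrt{2/(\pi N)}$ and $\lambda=\frac32\sqrt{2/\pi}$. A random layer merges a $\Delta$-pair with probability about $e^{-\lambda\sqrt N}$. A pair cut by one of the rows can merge only in a later layer, which is much less likely. The decoder detects this difference. From here on, $o(1)$ refers only to $N\to\infty$.

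### A. Cutting Bounds

We regard a probability measure on pairs as a weighted family, whose members keep their masses when layers are applied. A subfamily is *heavy* if its mass is at least $e^{-N^{2/3}}$. A family is *diffuse* if the first points of two independent samples have $|\rho|>1/2$ with probability at most $e^{-N^{3/4}}$.

We use the following result [18, Thm. 1]. For all $\beta,\beta'>0$ there is $C$ such that, if $Y$ is uniform on a subset of $\{\pm1\}^n$ of size $2^{\beta n}$, then $\max_t\Pr[w\cdot Y=t]\le C/\sqrt n$ for all but $2^{(1-\beta+\beta')n}$ vectors $w\in\{\pm1\}^n$.

**Lemma 5.** *Take a heavy subfamily of an $\varepsilon$-spread family of $\Delta$-pairs, and let $X$ be the fraction of its mass cut by a uniform row $w$. With absolute constants $C_1,c_1>0$,*
$$\Pr\big[\,\big|X-q|w\cdot\Delta|\big|>q\sqrt\varepsilon\,\big]\le17\varepsilon,\qquad\Pr[X>C_1q]\le e^{-c_1N}.$$

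*Proof:* Condition on the four weights on the support of $\Delta$, and put $\xi=|w\cdot\Delta|\in\{0,2,4\}$. By (2), a cut occurs when a sum of $N-4$ signs takes one of $\xi$ consecutive odd values. So $EX=(1+o(1))\xi q$.

For two pairs, the sums are $S_1+S_2$ and $S_1-S_2$, where $S_1$ and $S_2$ run over the coordinates of agreement and of disagreement. Suppose the first points have overlap $|\rho|\le\varepsilon$. By parity, half of the $\xi^2$ joint values are attainable, and each has probability $(2+o(1))q^2/\sqrt{1-\rho^2}$. Larger overlaps have conditional mass $o(q^2)$. Therefore $E(X-\xi q)^2\le17\varepsilon^2q^2$, and the first claim follows from Markov's inequality.

Spread at $\eta=1/2$ implies that the conditional law of the first point has atoms of mass at most $e^{-bN/9}$. On the $n=N-4$ free coordinates, this law is therefore a mixture of uniform laws on sets of size $2^{\beta n}$, for an absolute $\beta>0$. Apply the cited theorem with $\beta'=\beta/2$. By Markov's inequality, w.o.p. the components for which $w$ is exceptional have exponentially small total weight. Summing over the at most four cutting values proves the second claim. ∎

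**Lemma 6.** *There are absolute constants $c_0,c>0$ such that the following hold.*

(a) *Fix an integer $m\ge1$. In a diffuse family, take a subfamily of mass $\mu$ whose pairs have distance at least $m$. W.o.p., the part that a random layer maps to distance less than $m$ has mass at most $\mu e^{-c_0\sqrt{mN}}+e^{-N^{3/5}}$.*

(b) *Two distinct points first merge at layer $t$ of a random network with probability at most $e^{-t}+e^{-cN}$.*

*Proof:* For a pair at distance $d\ge m$, put $U=w\cdot(x+y)/2$ and $V=w\cdot(x-y)/2$. These are independent sums of $N-d$ and $d$ signs. A cut means $|U|<|V|$. Uniformly in $1\le m\le d\le N$, the event $G=\{|U|\le\sqrt m,\ |U|<|V|\}$ satisfies
$$\Pr[G]\ge c\sqrt{m/N}.\tag{9}$$
For $m\ge16$, use $\Pr[|V|\ge\sqrt d/2]\ge3/16$ and $\Pr[|U|<\sqrt m/2]\ge c\sqrt{m/N}$. For $m<16$, use the event $\{|U|\le1,\ V\ne0\}$ and the fact that $U$ and $V$ have opposite parities.

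(a) By (9), a pair at distance more than $N/100$ is cut by each row with probability bounded below. W.o.p., such pairs contribute exponentially small mass, so discard them.

Consider two remaining pairs whose first points have $|\rho|\le1/2$. Outside the coordinates on which either pair differs, their first points agree in at least $N/5$ places and disagree in at least $N/5$ places. Each joint value of their two sums $U$ therefore has probability $O(1/N)$. Hence both events $G$ occur with probability $O(m/N)$.

By (9) and Paley–Zygmund, a random row cuts a fraction at least $c\sqrt{m/N}$ of any given heavy subfamily with probability at least $c'$. Fix $N-m+1$ rows and reveal them in order, deleting the pairs they cut. By a Chernoff bound, w.o.p. the surviving mass is at most $\mu e^{-c_0\sqrt{mN}}+e^{-N^{2/3}}$. Sum over the at most $N^m$ choices of rows.

(b) Let $d_t$ be the distance after $t$ layers. Given $d_{t-1}=d\ge1$, it is binomial with success probability at least $c\sqrt{d/N}$. Hence
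$$E[e^{-d_t}\mid d_{t-1}=d]\le e^{-c'\sqrt{dN}}\le e^{-d-1}+e^{-cN}.$$
The numbers $a_t=E[e^{-d_t};\,d_{t-1}>0]$, with $a_0=1$, thus satisfy $a_t\le a_{t-1}/e+e^{-cN}$. The probability in question is at most $a_t$. ∎

The decoder must reject almost $2^N$ candidate rows, so we must allow a bounded number of true rows to behave badly for each candidate. The next lemma lets us choose a probe that those rows cannot cut.

**Lemma 7.** *Suppose every pattern in $\{\pm1\}^s$ occurs in at least four columns of the matrix with rows $w_1,\dots,w_s$. If $v\in Q\setminus\{\pm w_1,\dots,\pm w_s\}$, then some probe is orthogonal to every $w_i$ but not to $v$.*

*Proof:* Suppose there is no such probe. If columns $j\ne l$ have patterns $a$ and $\sigma a$, where $\sigma=\pm1$, then $v_l=\sigma v_j$. Otherwise, take two further columns $j',l'$ with equal patterns; one of the probes $e_j-\sigma e_l\pm(e_{j'}-e_{l'})$ gives a contradiction.

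Thus $v_j$ is an odd function $\phi$ of the pattern in column $j$. The four corners of any two-dimensional face of $\{\pm1\}^s$, taken with alternating signs, give a probe orthogonal to every $w_i$. All mixed second differences of $\phi$ therefore vanish. So $\phi$ is affine and, being odd, linear. A linear function with values $\pm1$ is a signed coordinate, which contradicts the choice of $v$. ∎

For fixed $s$, the hypothesis on patterns holds w.o.p. for every set of $s$ rows of a random matrix.

### B. Decoding Algorithm

Let $\varepsilon'=\ln8/\ln(1/(17\varepsilon))$. Fix an absolute $\varepsilon\in(0,1/17)$ so small that
$$\varepsilon+\sqrt\varepsilon+(C_1+4)\varepsilon'\le c_0/16.\tag{10}$$
From now on, visible means $\varepsilon$-visible.

> **Algorithm 1: Recovering the rows of a layer.**
>
> **Input:** a set $I\subseteq Q$ and a map $\varphi:I\to Q$.
>
> 1. For every $v$ visible in $I$ and every probe with $v\cdot\Delta\neq0$, choose a measure $\nu_{v,\Delta}$ as in Def. 4. The choice depends only on $I$, $v$, and $\Delta$.
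> 2. Compute the score $S(v)=\max_\Delta\nu_{v,\Delta}\{(x,y):\varphi(x)=\varphi(y)\}$.
> 3. Return all visible $v$ with $S(v)\le e^{-(\lambda+c_0/2)\sqrt N}$.

**Proposition 8.** *There is an absolute $c>0$ with the following property. Fix $I\subseteq Q$. Let $W$ be uniform, and let $g$ be computed by an independent random network of depth between $0$ and $e^{cN}$. With probability at least $1-e^{-cN}$, Alg. 1 applied to $\varphi=g\circ T_W$ returns exactly the visible rows of $W$ and their negatives.*

*Proof:* Since $E|w\cdot\Delta|=3/2$, w.o.p. the rows satisfy
$$\Big|\sum_i|w_i\cdot\Delta|-\tfrac32N\Big|\le\varepsilon N\qquad\text{for all probes }\Delta.\tag{11}$$
We will reveal rows in order and delete pairs from a family. Call a row *atypical* if the current subfamily is heavy and the first event in Lem. 5 occurs. For one family, the probability of at least $\varepsilon'N$ atypical rows is at most
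$$2^N(17\varepsilon)^{\varepsilon'N}=4^{-N}.\tag{12}$$

**Case 1: $v$ is not a signed row.** Fix a visible $v$ before revealing $W$, and process all the families $\nu_{v,\Delta}$ together. If a new row cuts more than a fraction $C_1q$ of some current heavy subfamily, set the row aside. Otherwise, delete the pairs it cuts from every family.

By Lem. 5, each row is set aside with conditional probability at most $e^{-c_1N/2}$. For a sufficiently large absolute $s\ge2$, more than $s$ rows are set aside with probability at most $N^se^{-sc_1N/2}\le4^{-N}$. This bound and (12) permit a union bound over all $v$ and $\Delta$.

A retained row removes a fraction at most $C_1q$, and at most $q(|w_i\cdot\Delta|+\sqrt\varepsilon)$ if it is typical. Use $\ln(1-X)\ge-X-X^2$ together with (10) and (11). By induction over the rows, every family remains heavy and ends with mass at least $e^{-(\lambda+c_0/8)\sqrt N}$.

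Extend the rows set aside to a set of $s$ rows. If $v$ is not a signed row of $W$, Lem. 7 gives a probe orthogonal to these rows with $v\cdot\Delta\ne0$. The surviving pairs for this probe are cut by no row of $W$, so $\varphi$ merges them. Hence $v$ is rejected.

**Case 2: $v=\pm w_i$.** Condition on $w_i$, suppose it is visible, and fix a probe with $v\cdot\Delta\ne0$. The family $\nu_{v,\Delta}$ is now fixed, and $T_W$ merges none of its pairs. By the Hoeffding bound used for (3) and Markov's inequality, w.o.p. the family is diffuse after $T_W$ and after each of the next $N$ layers. Conditioning on one row affects overlaps only by $O(1/N)$.

Choose an absolute integer $m$ with $c_0\sqrt m\ge\lambda+c_0$. A pair that $T_W$ maps to distance less than $m$ is uncut by some $N-m+1$ of the other rows. For each choice of these rows, reveal them and delete all pairs they cut. While the subfamily is heavy, a typical row $w_j$ removes a fraction at least $q(|w_j\cdot\Delta|-\sqrt\varepsilon)$. By (10)–(12), summed over the choices of rows, these pairs w.o.p. have total mass at most $e^{-(\lambda-c_0/8)\sqrt N}$.

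Every pair merged by $\varphi$ is of one of three kinds. The following bounds hold w.o.p.

1. It has distance less than $m$ after $T_W$ and merges within $N$ more layers. Lem. 6(a), with parameter $1$, bounds this mass by $N(e^{-(\lambda+7c_0/8)\sqrt N}+e^{-N^{3/5}})$.
2. It passes from distance at least $m$ to distance less than $m$ in one of those layers. Lem. 6(a) bounds this mass by $N(e^{-(\lambda+c_0)\sqrt N}+e^{-N^{3/5}})$.
3. It first merges after those layers. If $c$ is small enough, Lem. 6(b) and Markov's inequality make this mass exponentially small in $N$.

The sum is below the threshold in Alg. 1. A union bound over signed rows and probes completes the proof. ∎

## V. Deep Neural Networks

### A. Entropy Bound

**Theorem 9.** *There is an absolute $c>0$ such that the following hold for all sufficiently large odd $N$ and all $1\le L\le e^{cN}$. Let $f$ be computed by a random network of width $N$ and depth $L$.*

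(a) *With probability at least $1-e^{-cN}$, every network of width $N$ and depth at most $L$ that computes $f$ has depth $L$ and is equivalent to the given one.*

(b) *Let $M_L$ be the number of functions computed by networks of width $N$ and depth $L$, and let $H(f)$ be the entropy of $f$ in bits. Then*
$$R_L-e^{-cN}\le H(f)\le\log_2M_L\le R_L+e^{-cN}.$$

*Proof:* We first recover the normal form from $f$. Suppose $V_1,\dots,V_k$ are known. They compute $P_kh_k$, and
$$f=\varphi\circ(P_kh_k),\qquad\varphi=T_{W_L}\circ\dots\circ T_{W_{k+2}}\circ T_{\widetilde W_{k+1}}.$$
So $f$ determines $\varphi$ on $I=P_kI_k$, and we can run Alg. 1.

We bound the failure probability of each stage on its true input, without conditioning on the success of earlier stages. Given $W_1,\dots,W_k$, the matrices $\widetilde W_{k+1},W_{k+2},\dots,W_L$ are independent and uniform, so Prop. 8 applies. Visibility is preserved when the same signed permutation is applied to the vector and the set. By Prop. 4, all rows of $\widetilde W_{k+1}$ are therefore visible in $I$ w.o.p. They are also distinct up to sign w.o.p. The output of Alg. 1 then determines $V_{k+1}$.

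For the last layer we also need the order and signs of the rows. Given two of its rows $w\ne\pm w'$, Lem. 7 and visibility provide a pair in $I^2$ cut by $w$ but not by $w'$. Thus the $2N$ returned vectors define distinct functions on $I$. Matching them with the coordinates of $\varphi$ determines $\widetilde W_L$.

We have constructed a deterministic decoder that fails with probability at most $\beta=Le^{-c'N}$, for an absolute $c'>0$. After decreasing $c'$ if necessary, (1) bounds the number of equivalence classes by $(1+\beta)2^{R_L}$.

Call a class *good* if the decoder, given its function, returns a member of that class. Good classes compute distinct functions and have total probability at least $1-\beta$. Every class contains at most $(2^NN!)^{L-1}$ networks, so it has probability at most $2^{-R_L}$. There are therefore at least $(1-\beta)2^{R_L}$ good classes and at most $2\beta2^{R_L}$ others.

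By (1), the classes of all smaller depths number at most $2^{R_L-N}$. Each class that is shallower or not good shares its function with at most one good class. Hence (a) fails with probability at most $3\beta+2^{-N}$.

Conditioning on whether the class is good gives
$$(1-\beta)\big(R_L+\log_2(1-\beta)\big)\le H(f)\le\log_2M_L\le R_L+\log_2(1+\beta).$$
Since $\beta R_L\le L^2N^2e^{-c'N}$, both claims follow for sufficiently small $c$. ∎

By (1), storing the index of the normal form takes at most $H(f)+1+o(1)$ bits. Each hidden layer of that form is a multiset of $N$ vectors in $\{\pm1\}^{N-1}$, which is the kind of object compressed in [1]. No prefix code that preserves the function has expected length below $H(f)$, whatever representation it uses.

### B. Limit on the Depth

**Proposition 10.** *For all sufficiently large odd $N$ and every $L$, we have $H(f)\le2^{0.78N}$. If $L\ge2^{0.78N}$, then w.o.p. a shallower network computes $f$.*

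*Proof:* Take $x,y\in Q$. Layers are odd maps, so replacing $y$ by $-y$ lets us assume $\rho(x,y)\ge0$. Each row then cuts the pair with probability at most $1/2+o(1)$. One layer brings it to distance at most $N/4$ with probability at least $e^{-NJ(1/2)-o(N)}$. Since $r(1/2)=1/3$, the next layer then merges it with probability at least $(2/3-o(1))^N$.

Now $J(1/2)+\ln(3/2)<0.774\ln2$. So every two layers make any given pair equal or opposite with probability at least $2^{-0.775N}$. Let $\tau$ be the first depth at which the image has the form $\{\pm z\}$. A union bound gives
$$\Pr[\tau>2t]\le4^N\exp(-t\,2^{-0.775N}),$$
and hence $E\tau\le CN2^{0.775N}$.

If the layers after $\tau$ send $z$ to $z'$, they can be replaced by the single matrix $z'z^{\mathsf T}$. Thus $f$ has a network of depth at most $\tau+1$, and a prefix description of at most $(N^2+1)(\tau+1)$ bits. Taking expectations proves the first claim, and Markov's inequality proves the second. ∎

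## VI. Conclusion

Up to a depth exponential in the width, the function of a random binarized network carries all the information in its weights, apart from the order and signs of hidden nodes. Structural compression is therefore optimal even when only the function must be kept.

The constant $c$ in our proof is very small, and we have not determined the critical exponent between Thm. 9 and Prop. 10. The decoder is not efficient and uses all $N$ outputs. Networks with a single output, with biases, or with larger weight alphabets are not covered.

## Appendix

### Proof of Lemma 1

Let $A=\pi^2/8$, $B=A-\ln2$, and $s=r(\rho)^2$. We first prove three scalar inequalities:
$$J(\rho)\ge As-Bs^2,\tag{13}$$
$$\ln(1+s/2)\le\gamma_0J(\rho),\tag{14}$$
$$M(s):=\tfrac12\big[(1+\sqrt s)^p+(1-\sqrt s)^p\big]\le e^{(p-1)J(\rho)}.\tag{15}$$
The last is strict for $0<s<1$.

Put $K(u)=J(\sin u)$. Then $K$ is even, $K(0)=0$, and $K''(0)=1$. Differentiating gives
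$$K^{(4)}(u)=-2-\sum_{n\ge1}\Big(1-\frac1{2n-1}\Big)\sin^{2n}u,$$
which decreases on $[0,\pi/2)$. By Taylor's formula with integral remainder, $(K(u)-u^2/2)/u^4$ also decreases. Comparison with its value at $\pi/2$ gives (13).

The function $s^{-1}\ln(1+s/2)=\int_0^1(2+st)^{-1}dt$ is convex. It is at most $\gamma_0(A-Bs)$ at $s=0$ and $s=1$, and hence in between. With (13), this proves (14).

Since $2<p<3$, the coefficients of $s^2,s^3,\dots$ in $M$ are negative. So $M$ is concave and lies below its tangents at $0$ and $1$,
$$\ell_0(s)=1+\tfrac12p(p-1)s,\qquad\ell_1(s)=2^{p-1}\big(1-\tfrac p4(1-s)\big).$$
Let $G(s)=e^{(p-1)(As-Bs^2)}$. The sign of $G''$ is that of $(p-1)(A-2Bs)^2-2B$, which decreases on $[0,1]$ and is negative at $1/2$. Direct evaluation gives
$$G(1/2)>2>1.9>\max\{\ell_0(1/2),\ell_1(1/2)\}.$$
On $[0,1/2]$, the function $G-\ell_0$ starts at zero with positive slope, because $p<\pi^2/4$. It is first convex and then concave, and it ends positive. So it is positive on $(0,1/2]$. On $[1/2,1]$, the function $G-\ell_1$ is concave, starts positive, and ends at zero. Thus $M<G$ on $(0,1)$, and (15) follows from (13).

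**Part (a).** Put $s_i=r(a_i)^2$ and $Y=r(a_1)u+r(a_2)u'$. Then $Y$ is symmetric and $|Y|\le1$. Both $M$ and $\ln M$ are concave, and $M(0)=1$. Therefore
$$E(1+Y)^p=EM(Y^2)\le M(s_1+s_2)\le M(s_1)M(s_2)\le e^{(p-1)(J(a_1)+J(a_2))}.$$
The power series of $J$ gives $J(a_1)+J(a_2)\le\Psi(a_1,a_2)$. If $0<\Psi<\ln2$, some $|a_i|$ lies in $(0,1)$, so the use of (15) is strict.

**Part (b).** Let $\sigma_1,\sigma_2\in[0,1]$ be the singular values of $\Gamma$. Expand $\operatorname{sgn}(g_1g_2)$ in orthonormal Hermite polynomials in the left and right singular bases, with coefficients $F_{ij}$ and $F'_{ij}$. Then
$$|\chi|=\Big|\sum_{i,j}F_{ij}F'_{ij}\sigma_1^i\sigma_2^j\Big|\le\tfrac12\sum_{i,j}\big(F_{ij}^2+F_{ij}'^2\big)\sigma_1^i\sigma_2^j.$$
A quarter turn negates $\operatorname{sgn}(g_1g_2)$, so $F_{ij}^2=F_{ji}^2$. Rotation invariance of Gaussian noise gives $\sum F_{ij}^2\sigma^{i+j}=r(\sigma)^2$. Both facts also hold for $F'$. Using $\sigma_1^i\sigma_2^j+\sigma_1^j\sigma_2^i\le\sigma_1^{i+j}+\sigma_2^{i+j}$, we obtain
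$$|\chi|\le\tfrac12\big(r(\sigma_1)^2+r(\sigma_2)^2\big).\tag{16}$$

Next we show that
$$J(\sigma_1)+J(\sigma_2)\le\Lambda(\Gamma).\tag{17}$$
Every row of $\Gamma$ has $\ell_1$ norm at most one, since $E|\xi_1'\pm\xi_2'|=1$. The same holds for columns. So $\Lambda$ can be evaluated from the power series of $J$.

Let $a_1,a_2$ be the diagonal entries of $\Gamma$ and $b_1,b_2$ the other two. The matrix $\left(\begin{smallmatrix}0&\Gamma\\\Gamma^{\mathsf T}&0\end{smallmatrix}\right)$ represents a weighted four-cycle. It is the sum of two matchings, with weights $a_1,a_2$ and $b_1,b_2$. For even $n$, expand its $n$th power into words in these matchings.

A word using the first matching $j$ times has trace zero unless $j$ is even. For even $j$, summing over the four starting vertices gives a trace of the form
$$\big(a_1^ia_2^{j-i}+a_2^ia_1^{j-i}\big)\big(b_1^lb_2^{n-j-l}+b_2^lb_1^{n-j-l}\big).$$
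Its absolute value is at most $(a_1^j+a_2^j)(b_1^{n-j}+b_2^{n-j})$. Summing over words gives
$$2(\sigma_1^n+\sigma_2^n)\le\sum_{i,l\in\{1,2\}}\tfrac12\big[(a_i+b_l)^n+(a_i-b_l)^n\big].$$
The four pairs $(a_i,b_l)$ are the rows and columns of $\Gamma$. Summing against the coefficients of $J$ proves (17).

The first assertion of (b) follows from (14), (16), and (17). The other two follow from (16) and (17), using $r(\sigma)\le\sigma$, $J(\sigma)\ge\sigma^2/2$, and $\|\Gamma\|^2\le\sigma_1^2+\sigma_2^2\le4\|\Gamma\|^2$. ∎

### Proof of Lemma 3

Let $4\le t\le\sqrt{\kappa N}/2$. For $\alpha=(x,y)$, define a density with respect to the uniform law on $Q$, and a set of rows, by
$$D_\alpha(w)=\prod_j\Big(1+\frac{t}{\sqrt N}w_j(x_j+y_j)\Big),\qquad G_\alpha=\big\{w:\min(w\cdot x,w\cdot y)\ge t\sqrt N/2\big\}.$$
Under $D_\alpha$, both inner products have mean at least $(1-\varepsilon_0)t\sqrt N$. Hoeffding's inequality gives $E[D_\alpha1_{G_\alpha}]\ge1/2$. Also $E[D_\alpha D_{\alpha'}]\le e^{4t^2\|\Gamma\|}$, so the mixture $\overline D=\int D_\alpha\,d\nu$ satisfies
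$$E\overline D^{\,2}\le e^{4\varepsilon_0t^2}+e^{4t^2-\kappa N}\le2e^{t^2/32}.$$

Let $\mathcal G$ be the set of $w$ with $\nu\{\alpha:w\in G_\alpha\}\ge e^{-6t^2}$. By Cauchy–Schwarz,
$$\int E[D_\alpha1_{G_\alpha\setminus\mathcal G}]\,d\nu\le e^{2t^2}e^{-3t^2}\le1/4.$$
Thus $E[\overline D1_{\mathcal G}]\ge1/4$. Another application of Cauchy–Schwarz gives $\Pr[\mathcal G]\ge e^{-t^2/32}/32$.

Every $w$ at distance less than $t\sqrt N/4$ from $\mathcal G$ has $X(w)\ge e^{-6t^2}$. The bounded differences inequality, applied to both tails of $\operatorname{dist}(w,\mathcal G)$, gives
$$\Pr[\mathcal G]\,\Pr[\operatorname{dist}(w,\mathcal G)\ge d]\le e^{-d^2/N}.$$
Consequently $\Pr[X<e^{-6t^2}]\le32e^{-t^2/32}$. By monotonicity, $\Pr[\ln(1/X)>y]\le Ce^{-\kappa y/192}$ for all $0\le y\le N$. Integrating this bound proves the lemma with $\theta=\kappa/384$. ∎
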